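# Chaotic attractors beyond a half-rise-time threshold in feedback systems with antithetic controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wafi, de Oliveira and Sontag proved that an antithetic controller in feedback with a stable positive linear plant has only bounded solutions. Their bound on the control signal uses two numbers about the plant: its DC gain, and the time $\Delta$ by which its step response reaches half of its final value. For cascades, boundedness implies that trajectories which stay away from the equilibrium are asymptotically periodic. What more can be said for general plants?

This paper shows that the answer changes abruptly with $\Delta$. Let $\tau_1,\tau_2$ be the equilibrium lifetimes of the controller species, and let $\Delta_*=\tau_1+\tau_2-\tau_1\tau_2/(\tau_1+\tau_2)$. Fix any rate constants, any gain, and any $\Delta>\Delta_*$. Then every smooth flow on a closed manifold appears on an attractor for some plant with these data, up to a small error, a change of time scale, and additional phase variables. In particular, arbitrarily many chaotic attractors of arbitrarily large dimension can coexist. Conversely, if $\Delta\le\Delta_*$ and $\tau_2/\tau_1$ is below an absolute constant, then the equilibrium is globally asymptotically stable for every such plant. For unrestricted rate constants, this conclusion holds when $\Delta\le\Delta_*/100$.

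## 1. Introduction

We consider an antithetic integral controller, with species $z_1,z_2\ge0$, regulating the output $y$ of a linear plant with state $x\in\mathbb R^n_+$:

$$
\begin{aligned}\dot z_1&=\alpha_1-\alpha_2z_1z_2\\ \dot z_2&=\alpha_3y-\alpha_4z_1z_2\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}\dot x&=Ax+bz_1\\ y&=c^\top x.\end{aligned}
\tag{1}
$$

The $\alpha_i$ are positive. A plant is *admissible* if $A$ is Hurwitz and Metzler, $b,c\ge0$, and $G:=-c^\top A^{-1}b>0$. We will construct admissible plants for which (1) has essentially arbitrary attractors, and determine how fast a plant must respond to exclude them.

The controller was introduced by Briat, Gupta and Khammash [1] as a biochemical form of integral action. The closed loop has one equilibrium, at which

$$z_1^*=\frac{\alpha_1\alpha_4}{\alpha_2\alpha_3G},\qquad z_2^*=\frac{\alpha_3G}{\alpha_4},\qquad y^*=Gz_1^*.$$

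Its local stability is studied in [2, 3]. Jongeneel [4] recently proved global stability for $n=1$. For cascades, the theory of 2-cooperative systems gives a Poincaré–Bendixson property: a compact omega-limit set that misses the equilibrium is a periodic orbit [5, 6].

For all admissible plants, Wafi, de Oliveira and Sontag [7] proved that every solution is bounded, and they proposed convergence as a subject for further work. Let $g(t)=\int_0^tc^\top e^{As}b\,ds$ be the step response. Their bound on $z_1$ uses only $G$ and a time $\Delta$ with $g(\Delta)\ge G/2$. It is therefore uniform on the class $\mathcal P_{1/2}(G,\Delta)$, where

$$\mathcal P_\theta(G,\Delta):=\{\text{admissible plants of any dimension with DC gain } G \text{ and } g(\Delta)\ge\theta G\}.$$

We ask how far their conclusion can be strengthened on this class. The answer involves

$$\tau_1=\frac1{\alpha_2z_2^*},\qquad \tau_2=\frac1{\alpha_4z_1^*},\qquad \Delta_*=\tau_1+\tau_2-\frac{\tau_1\tau_2}{\tau_1+\tau_2}.\tag{2}$$

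For $\Delta>\Delta_*$, there is no Poincaré–Bendixson property, and no bound on the number or dimension of attractors. For $\Delta\le\Delta_*$ and small $\tau_2/\tau_1$, boundedness improves to global convergence. Small $\tau_2/\tau_1$ is the usual regime of fast sequestration: when $\alpha_2=\alpha_4$, the ratio equals $\alpha_3^2G^2/(\alpha_1\alpha_4)$.

Any positive fraction could replace $1/2$ in the proof of [7], but here this fraction is critical. For $\theta<1/2$, the complicated examples exist for every $\Delta>0$.

The construction uses the part of the impulse response about which $\Delta$ says nothing. A slow, weakly modulated tail splits one oscillatory mode into many, with prescribed frequencies and residues. The single product $z_1z_2$ then couples these modes through resonances that we can select. The convergence proof rests on a balance of mean squares. Near the threshold, this balance forces any sustained oscillation to be almost antiperiodic, and that symmetry cancels the nonlinear terms of indefinite sign.

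Both arguments have precedents. Åström [8] used half of the final step response to choose the sampling period of a linear integral regulator. Optimal linear criteria in terms of the mean delay appear in [9]. Realizing prescribed dynamics on invariant manifolds is an established method for parabolic equations [10], delay equations at multiple Hopf points [11], and Lotka–Volterra systems [12]. In (1), however, the nonlinearity is one fixed monomial. Only the linear plant may be chosen, and it must respect positivity and the constraint on its step response.

Section 2 states both theorems and gives the construction, with three auxiliary propositions left to the appendix. Section 3 proves convergence. Section 4 evaluates the thresholds on an example from [7], and Section 5 concludes.

## 2. Main results

An *attractor* is a compact, invariant, asymptotically stable set. We call it *chaotic* if the flow on it has positive topological entropy. A *closed* manifold is compact and has no boundary; it need not be connected. We write $\mathbb T^N$ for the torus and $\mathbf e_j$ for the standard basis vectors.

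**Theorem 1.** *Fix $\alpha_1,\dots,\alpha_4,G>0$. Suppose that either $\theta=1/2$ and $\Delta>\Delta_*$, or $0<\theta<1/2$ and $\Delta>0$. Let $X$ be a smooth vector field on a closed manifold $M$, and let $\eta>0$.*

*Then there are an integer $N$ and a plant in $\mathcal P_\theta(G,\Delta)$ for which (1) has an attractor $\Lambda$ not containing the equilibrium. After time is multiplied by a positive constant, the flow on $\Lambda$ is topologically conjugate to that of a $C^1$ system*

$$\dot p=X(p)+R(p,\phi),\qquad \dot\phi=\Omega(p,\phi),\qquad (p,\phi)\in M\times\mathbb T^N,\qquad \|R\|_{C^1}<\eta.\tag{3}$$

*If $X$ is Anosov, the plant can be chosen so that each component of $\Lambda$ is chaotic.*

**Corollary 1.** *For these parameters and every integer $k$, some plant in $\mathcal P_\theta(G,\Delta)$ gives $k$ disjoint chaotic attractors of dimension at least $k$. Each contains a trajectory that stays away from the equilibrium and approaches no periodic orbit.*

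*Proof.* Apply Theorem 1 to $k$ disjoint copies of the geodesic flow of a closed hyperbolic manifold of large dimension. Each resulting attractor supports an ergodic measure of positive entropy. A typical trajectory of this measure has the stated property. ∎

**Theorem 2.** *For every plant in $\mathcal P_{1/2}(G,\Delta)$, the equilibrium of (1) is globally asymptotically stable in the nonnegative orthant under any one of these conditions:*

1. *$\Delta\le\Delta_*$ and $\tau_2/\tau_1\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant;*
2. *$\Delta\le\tau_1-\tau_2/2$;*
3. *$\Delta\le\Delta_*/100$.*

In the proofs, time and $\Delta$ are measured in units of $\tau_1$, and $y$ in units of $y^*$. With $u=z_1/z_1^*$, $z=z_2/z_2^*$ and $\varepsilon=\tau_2/\tau_1$, the controller becomes

$$\dot u=1-uz,\qquad \varepsilon\dot z=y-uz.\tag{4}$$

The impulse response $h$ from $u$ to $y$ is now a probability density, with Laplace transform $H$. The threshold $\Delta_*$ becomes

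$$D:=\varepsilon+\frac1{1+\varepsilon}\ \ge1.$$

Up to a constant factor, the characteristic polynomial at the equilibrium is $\det(sI-A)\chi(s)$, where

$$\chi(s)=P(s)+H(s),\qquad P(s):=\varepsilon s^2+(1+\varepsilon)s.$$

### 2.1 Proof of Theorem 1

Lemma 1 embeds $X$ in a cubic system for complex amplitudes. Lemma 2 produces a plant with one neutral mode and some unused DC gain. Lemma 3 spends that gain on splitting the mode. Lemma 4 identifies the resulting normal form with the amplitude system.

Besides center manifolds and normal forms [13], we use three published facts. A closed $C^1$ invariant manifold is *normally attracting* if it is normally hyperbolic and all its normal directions are contracted.

- **Persistence [14].** A normally attracting manifold is asymptotically stable. It has a neighborhood in which the maximal invariant set of every $C^1$-nearby flow or diffeomorphism is a $C^1$-nearby normally attracting manifold.
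- **Slow manifolds [15].** Consider a smooth system $\dot\rho=f_1(\rho,\sigma,\mu)$, $\mu^j\dot\sigma=f_2(\rho,\sigma,\mu)$, with $j\ge1$. Suppose that $f_2(\rho,\sigma_0(\rho),0)=0$ and that $\partial_\sigma f_2$ is Hurwitz there. Over any compact set, for small $\mu>0$, there is a locally invariant graph that attracts at a rate of order $\mu^{-j}$. The vector field on it tends in $C^1$ to the *reduced field* $f_1(\rho,\sigma_0(\rho),0)$.
- **Positive realization [16].** Suppose a probability density is continuous and positive on $(0,\infty)$, and its Laplace transform is rational with a unique pole of maximal real part. Then it is of phase type, and hence is the impulse response of an admissible plant.

Fix $X$ and $\eta$. We say that a smooth vector field *carries* $X$ if it has a normally attracting manifold $\mathcal M$ with the following property. Some smooth map from a neighborhood of $\mathcal M$ to $M$ restricts to a diffeomorphism on $\mathcal M$, which sends the field to one at $C^1$ distance less than $\eta$ from $X$.

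By the first two facts, this property survives small $C^1$ perturbations. It also passes from a reduced field to the full system for small $\mu$.

For a finite set $\mathcal K\subset\mathbb Z^N$, consider the system on $\mathbb C^{\mathcal K}$ given by

$$\dot\xi_k=\lambda_k\xi_k+B_k\,n_k(\xi),\qquad n_k(\xi):=\sum_{k_1+k_2-k_3=k}\xi_{k_1}\xi_{k_2}\bar\xi_{k_3}.\tag{5}$$

The sum is over ordered triples from $\mathcal K$. This system commutes with the torus action $\xi_k\mapsto e^{ik\cdot\phi}\xi_k$.

**Lemma 1.** *There are $N$, a finite set $\mathcal K\supset\{\mathbf e_1,\dots,\mathbf e_N\}$ of integer vectors with coordinate sum $1$, and numbers $\lambda_k$ and $B_k\ne0$, with the following property. On the set where all $\xi_{\mathbf e_j}\ne0$, the quotient of (5) by the torus action carries $X$.*

*Proof.* By Proposition 1, $X$ is carried by a system on $(0,\infty)^N$ of the form

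$$\dot\rho=\sum_j\ell_j\rho_j\mathbf e_j+\sum_{j\le j',\ l\notin\{j,j'\}}\kappa_{jj'l}\,\rho_j\rho_{j'}\rho_l\,(\mathbf e_j+\mathbf e_{j'}-\mathbf e_l),\tag{6}$$

with real coefficients. Let $\mathcal K$ consist of the $\mathbf e_j$ and of the *secondary* vectors $k=\mathbf e_j+\mathbf e_{j'}-\mathbf e_l$ with $\kappa_{jj'l}\ne0$. For small $\mu>0$, write

$$\xi_{\mathbf e_j}=\sqrt{\rho_j}\,e^{i\phi_j},\qquad \xi_k=\mu S_ke^{ik\cdot\phi}\quad(k\text{ secondary}).$$

Then $(\rho,S)$ are coordinates on the quotient. For secondary $k$,

$$n_k=e^{ik\cdot\phi}\bigl(\nu_k+O(\mu)\bigr),\qquad \nu_k=m_k\sqrt{\rho_j\rho_{j'}\rho_l},$$

where $m_k=1$ if $j=j'$ and $m_k=2$ otherwise. Put $\kappa_k=\kappa_{jj'l}/(2m_k^2)$, and choose

$$\lambda_{\mathbf e_j}=\ell_j/2,\quad B_{\mathbf e_j}=i/\mu,\qquad \lambda_k=-1/\mu^2,\quad B_k=-i\kappa_k/\mu\quad(k\text{ secondary}).$$

Since $\dot\phi=O(1/\mu)$, the secondary equations become

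$$\mu^2\dot S_k=-S_k-i\kappa_k\nu_k+O(\mu).$$

For the other equations, note that $n_k=\partial\mathcal H/\partial\bar\xi_k$, where $\mathcal H$ is the real function

$$\mathcal H=\tfrac12\sum_{k_1+k_2=k_3+k_4}\xi_{k_1}\xi_{k_2}\bar\xi_{k_3}\bar\xi_{k_4}.$$

Hence $\dot\rho_j=\ell_j\rho_j-\mu^{-1}\partial_{\phi_j}\mathcal H$, with the secondary $\xi_k$ held fixed in the derivative.

The terms of $\mathcal H$ without secondary variables do not depend on $\phi$. The terms linear in those variables sum to $2\operatorname{Re}\sum_k\xi_k\nu_ke^{-ik\cdot\phi}$. The remaining terms are $O(\mu^2)$. Therefore

$$\dot\rho=\sum_j\ell_j\rho_j\mathbf e_j+2\sum_{k\text{ secondary}}\nu_k\operatorname{Re}(iS_k)\,k+O(\mu).$$

All remainders are smooth in $(\rho,S,\mu)$. Substituting $S_k=-i\kappa_k\nu_k$ shows that the reduced field is (6). Any sufficiently small $\mu$ therefore works. ∎

From now on, these data are fixed. The next lemma is the only step of the construction that uses the hypothesis on $\Delta$.

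**Lemma 2.** *There is a stable, strictly proper, real rational function $H_0$ whose impulse response satisfies*

$$h_0>0,\qquad \int_0^\Delta h_0>\theta,\qquad H_0(0)<1,$$

*and which has the following properties. The only zeros of $\chi_0=P+H_0$ in $\operatorname{Re}s\ge0$ are two simple zeros $\pm s_0$, with $s_0=i\omega_0\ne0$. Moreover,*

$$\gamma:=-\varepsilon s_0\Bigl[3+s_0-\frac{2\varepsilon s_0(1+s_0)(2+s_0)}{\chi_0(2s_0)}\Bigr]\ne0.\tag{7}$$

*Proof.* **An unstable plant.** Choose $0<T<\Delta$, with $T>D$ if $\theta=1/2$. Put $\chi_1=P+\theta e^{-sT}$. Then $|\chi_1(i\omega)|<1-\theta$ for some small $\omega>0$. For $\theta<1/2$, this follows from $\chi_1(0)=\theta$. For $\theta=1/2$, it follows from

$$|\chi_1(i\omega)|^2=\tfrac14+(1+\varepsilon)(D-T)\omega^2+O(\omega^4).$$

For $s_1=r+i\omega$, choose $c_1\ge0$ and $T'\in(0,2\pi/\omega]$ with $c_1e^{-s_1T'}=-\chi_1(s_1)$. If $r>0$ is small, then $c_1<1-\theta$. Define

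$$H^+=\theta'(1+sT/j)^{-j}+c_1(1+sT'/j)^{-j},$$

where $\theta'$ is slightly larger than $\theta$ and $j$ is then taken large.

By Hurwitz's theorem, $P+H^+$ has a zero with positive real part. The impulse response of $H^+$ is nonnegative and has total mass less than $1$. Its mass on $[0,\Delta]$ exceeds $\theta$, because the first Erlang density concentrates at $T$.

**A stable plant.** For small $r_0>0$, the function $H^-=\frac34(1+r_0s)^{-1}$ has the same mass properties. By the Routh–Hurwitz test, all zeros of $P+H^-$ have negative real part.

**A plant between them.** Let $d$ be the product of the denominators of $H^\pm$ and $(s+1)^2(s+r_1)$, where $-r_1<0$ lies to the right of all other roots. Consider real polynomials $n$ with $\deg n<\deg d$ for which the impulse response $h$ of $n/d$ satisfies

$$\inf_{t\ge0}e^{r_1t}h(t)>0,\qquad \int_0^\Delta h>\theta,\qquad\int_0^\infty h<1.$$

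They form an open convex set. Adding a small positive multiple of $1/(s+r_1)$ to $H^\pm$ gives two members $n^\pm$, both divisible by $(s+1)^2$. The polynomial $Pd+n^-$ is Hurwitz, and $Pd+n^+$ is not.

Let $n$ be the first point on the segment from $n^-$ to $n^+$ at which $Pd+n$ is not Hurwitz. Then $Pd+n=QQ_-$, where $Q$ is monic with only imaginary roots and $Q_-$ is Hurwitz. Since $n(0)\ne0$, we have $Q(0)\ne0$. Since $(s+1)^2$ divides $Q_-$, we have $\deg Q\le\deg d$.

Form $\tilde Q$ by keeping one simple pair $\pm s_0$ and moving all other roots of $Q$ slightly to the left. Subtract from $n$ the remainder of $Pd+n$ modulo $\tilde Q$. This small change stays in the open set, and the quotient remains Hurwitz.

Finally, adding a small multiple of $s^2+\omega_0^2$ to the numerator preserves these properties and changes $\chi_0(2s_0)$. At most one value of $\chi_0(2s_0)$ gives $\gamma=0$. ∎

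Choose $\varpi\in\mathbb R^N$ with rationally independent coordinates. For $k\in\mathcal K$ and $\delta>0$, put $s_k=s_0+i\delta\,k\cdot\varpi$.

**Lemma 3.** *For each small $\delta>0$, there are transfer functions $H_{\delta,\mu}$ of plants in $\mathcal P_\theta(1,\Delta)$, defined for $\mu$ near $0$. Their denominator is independent of $\mu$, their numerator is smooth in $\mu$, and they satisfy:*

1. *$P+H_{\delta,\mu}$ vanishes at every $s_k+\mu\lambda_k$.*
2. *The zeros of $\chi_\delta:=P+H_{\delta,0}$ in $\operatorname{Re}s\ge0$ are exactly the $\pm s_k$, and they are simple.*
3. *As $\delta\to0$, $\chi_\delta'(s_k)\to\gamma/B_k$, and $\chi_\delta\to\chi_0$ uniformly near $2s_0$. On a fixed imaginary interval around $0$, $\chi_\delta$ stays bounded away from zero.*

*Proof.* Let $\beta_0=1-H_0(0)>0$. By Proposition 2, there is a polynomial $F_0$ with $F_0(0)=0$ such that

$$\Phi(\sigma)=\chi_0'(s_0)\sigma+\frac{\beta_0}{2s_0}+F_0\Bigl(\frac1{\sigma+1}\Bigr)$$

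vanishes in $\operatorname{Re}\sigma\ge0$ exactly at the points $ik\cdot\varpi$, with derivatives $\gamma/B_k$ there.

Let $F(q)=F_0(q)+\sum_{j=1}^{|\mathcal K|}c_jq^j$, and let $\bar F$ have the conjugate coefficients. For real $\beta$, define

$$H(s)=H_0(s)+\frac{\beta\delta}{2s+\delta}+\delta F\Bigl(\frac{\delta}{s-s_0+\delta}\Bigr)+\delta\bar F\Bigl(\frac{\delta}{s+s_0+\delta}\Bigr).\tag{8}$$

As $\delta\to0$, locally uniformly in $\operatorname{Re}\sigma>-1$,

$$\delta^{-1}(P+H)(s_0+\delta\sigma)\longrightarrow\Phi(\sigma)+\frac{\beta-\beta_0}{2s_0}+\sum_j\frac{c_j}{(\sigma+1)^j}.\tag{9}$$

Impose the equations $H(0)=1$ and $\delta^{-1}(P+H)(s_k+\mu\lambda_k)=0$. They form a square real-linear system for $(\beta,c)$. At $\mu=0$, its limit as $\delta\to0$ consists of $\beta=\beta_0$ and a nonsingular Vandermonde system with solution $c=0$.

Thus, for small $\delta$ and then small $|\mu|$, the system has a unique solution, smooth in $\mu$. Its value at $\mu=0$ tends to $(\beta_0,0)$. This defines $H_{\delta,\mu}$ and proves property 1.

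The second term of (8) has impulse response $\frac12\beta\delta e^{-\delta t/2}$. The last two terms have impulse responses $O(\delta^2e^{-\delta t/2})$, uniformly in $t\ge0$. Hence $h>h_0$ for small $\delta$. The unique rightmost pole is $-\delta/2$, so positive realization gives a plant in $\mathcal P_\theta(1,\Delta)$.

In $\operatorname{Re}s\ge0$, the last two terms of (8) are uniformly $O(\delta)$. The second term has nonnegative real part there, and it is $O(\delta)$ away from $0$. So $\operatorname{Re}\chi_\delta\ge H_0(0)/2$ on a fixed half-disc around $0$, and $\chi_\delta=\chi_0+O(\delta)$ on the rest of the half-plane.

Every zero of $\chi_\delta$ in this half-plane is therefore within $O(\delta)$ of $\pm s_0$. Property 2 follows from (9) and Hurwitz's theorem. The same estimates, together with the derivative of (9), give property 3. ∎

For the moment, use any realization $(A,b,c_\mu)$ of $H_{\delta,\mu}$ with $A$ Hurwitz and $c_\mu$ smooth in $\mu$. It need not be positive.

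**Lemma 4.** *Fix a small $\delta>0$. For small $\mu>0$, the closed loop has a locally attracting center manifold. After amplitudes are divided by $\sqrt\mu$ and time is multiplied by $\mu$, the equations on it take the form*

$$\dot\xi_k=\frac{s_k}{\mu}\xi_k+f^\delta_k(\xi)+O(\sqrt\mu).\tag{10}$$

*The remainder is measured in $C^1$ on bounded sets. The polynomial field $f^\delta$ commutes with the torus action and tends to (5) as $\delta\to0$.*

*Proof.* By Lemma 3, the critical eigenvalues at $\mu=0$ are the $\pm s_k$, and all other eigenvalues are stable. Since each $s_k$ is close to $s_0$, there are no quadratic resonances. By rational independence, the resonant cubic monomials in equation $k$ are exactly those occurring in $n_k$.

The normal form on the parameter-dependent center manifold therefore consists of $(s_k+\mu\lambda_k)\xi_k$, a combination of these monomials, and a remainder $O(|\xi|^4+|\mu||\xi|^2)$. Rescaling gives (10). It remains to compute the cubic coefficients at $\mu=0$.

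Put $w=u-1$ and $\zeta=z-1$. The only nonlinearity in (4) is $w\zeta$. Regarded as an input to the linearized closed loop, it reaches $w$ and $\zeta$ through the transfer functions

$$T_w(s)=-\frac{\varepsilon s}{\chi_\delta(s)},\qquad T_\zeta(s)=-1-(1+s)T_w(s).$$

Normalize the eigenvectors so that, to first order,

$$w=\sum_k\xi_k+\text{c.c.},\qquad \zeta=-\sum_k(1+s_k)\xi_k+\text{c.c.}$$

The invariance equation gives two rules. A quadratic monomial in $w\zeta$ with time dependence $e^{st}$ appears in $w$ and $\zeta$ multiplied by $T_w(s)$ and $T_\zeta(s)$. A resonant cubic monomial in $w\zeta$ appears in $\dot\xi_k$ multiplied by the residue of $T_w$ at $s_k$, which is $-\varepsilon s_k/\chi_\delta'(s_k)$.

As $\delta\to0$, the quadratic exponents $s$ tend to $0$ or $\pm2s_0$. In the first case, Lemma 3 gives $T_w\to0$ and $T_\zeta\to-1$. Put

$$Z=\sum_k\xi_k,\qquad E=\frac{2\varepsilon s_0(1+s_0)}{\chi_0(2s_0)}.$$

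The quadratic part of $w\zeta$ tends to $-2|Z|^2-\{(1+s_0)Z^2+\text{c.c.}\}$. Hence the quadratic parts of $w$ and $\zeta$ tend respectively to

$$EZ^2+\text{c.c.}\qquad\text{and}\qquad 2|Z|^2+\bigl\{[1+s_0-(1+2s_0)E]Z^2+\text{c.c.}\bigr\}.$$

The cubic terms of $w\zeta$ with exponent near $s_0$ consequently tend to

$$\bigl[2+(1+s_0)-(1+2s_0)E-(1-s_0)E\bigr]|Z|^2Z=\bigl[3+s_0-(2+s_0)E\bigr]|Z|^2Z.$$

The part of $|Z|^2Z$ that is resonant with $s_k$ is $n_k$. By (7) and Lemma 3, the cubic term in $\dot\xi_k$ tends to $B_kn_k$. ∎

We can now finish the proof of Theorem 1. Let $\mathcal M$ be the manifold given by Lemma 1. Its lift $\mathcal M\times\mathbb T^N$ is normally attracting for (5). Indeed, the flow acts on the fibers by translations, which costs at most a factor $O(1+t)$ in the exponential domination estimate. By persistence, the same description holds for $f^\delta$ with $\delta$ small. Fix such a $\delta$.

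Each $k\in\mathcal K$ has coordinate sum $1$. The linear term in (10) is therefore the generator of the torus action in the direction $(\omega_0\mathbf 1+\delta\varpi)/\mu$.

In coordinates rotating with this action, the vector field (10) is $f^\delta+O(\sqrt\mu)$, uniformly in time. So its time-one map is a rotation composed with a map that tends in $C^1$ to the time-one map of $f^\delta$. By recurrence of linear flows on the torus, the rotation tends to the identity along a sequence $\mu\to0^+$.

Along this sequence, persistence gives normally attracting manifolds that tend in $C^1$ to the one for $f^\delta$. By local maximality, they are invariant under the whole flow. The map to $M$ is constant on torus orbits, so its derivative annihilates the large linear term in (10). The induced system therefore has the form (3) for small $\mu$ in the sequence.

The center manifold attracts, so we have an attractor of the full closed loop. It avoids the equilibrium $\xi=0$, and $u,z$ are close to $1$ on it. Proposition 3 transfers it to a positive realization of $H_{\delta,\mu}$. In that realization,

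$$x(t)=\int_0^\infty e^{As}b\,u(t-s)\,ds\ge0$$

on the attractor, which thus lies in the nonnegative orthant.

Finally, let $X$ be Anosov. Decrease $\eta$ at the outset so that the quotient flow on $\mathcal M$ is Anosov. The time-one map of its torus extension is then partially hyperbolic, with a nontrivial unstable bundle. This property is $C^1$-open, so it survives the choices of $\delta$ and $\mu$. It implies positive entropy on each component, since entropy is at least the growth rate of volume in unstable leaves [17]. ∎

## 3. Global convergence below the threshold

Throughout this section, $\int_0^\Delta h\ge1/2$. Split $h$ at its median as $h=(h_1+h_2)/2$, where $h_1,h_2$ are probability densities and $h_1$ is supported in $[0,\Delta]$. Let $m$ be the mean of $h_1$. Its variance is at most $m(\Delta-m)$. Let $J$ denote convolution with $t\mapsto\int_t^\infty h_1$, a kernel on $[0,\infty)$ of mass $m$.

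A *stationary signal* is a continuous function evaluated along a flow on a compact space with an invariant probability measure. We write $\langle\cdot\rangle$ for the expectation and $\|\cdot\|$ for the $L^2$ norm. Time derivatives have mean zero, so we may integrate by parts. Time shifts form a unitary group, so inequalities between convolution operators can be checked on their Fourier symbols.

### 3.1 A balance of mean squares

For a continuously differentiable stationary signal $w$, define

$$w_j=h_j*w,\qquad f=-\tfrac12(w_1+w_2),\qquad \psi=\int_0^\infty e^{-s}w(\cdot-s)\,ds,$$

$$\mathcal V=\|w\|^2-\|w_2\|^2=\int_0^\infty h_2(s)\,\|w(\cdot-s)-w_2\|^2\,ds.\tag{11}$$

**Lemma 5.** *We have*

$$\tfrac14\mathcal V+\|f\|^2+\langle fw\rangle\le\langle f\,J\dot w\rangle+\tfrac14m(\Delta-m)\|\dot w\|^2.\tag{12}$$

*Suppose further that $\Delta=D$, and put*

$$a=1+\varepsilon,\qquad \lambda=2a-D,\qquad W=w_2+w+\lambda\dot w,\qquad \mathcal E=\langle\dot w\,(D-J)\dot w\rangle.$$

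*Then $\mathcal E\ge c\|\ddot\psi\|^2$ for an absolute constant $c>0$, and*

$$\tfrac14\mathcal V+\tfrac14\|W\|^2+\tfrac12\mathcal E+\bigl[\langle fw\rangle+\varepsilon\|\dot w\|^2\bigr]+\lambda\bigl[\langle f\dot w\rangle-a\|\dot w\|^2\bigr]\le0.\tag{13}$$

*Proof.* We have $w_1=w-J\dot w$. Also,

$$\|w\|^2-\|w_1\|^2=\tfrac12\iint h_1(s)h_1(s')\|w(\cdot-s)-w(\cdot-s')\|^2\,ds\,ds'\le m(\Delta-m)\|\dot w\|^2.$$

Expanding $\|w_2\|^2=\|w_1+2f\|^2$ now gives (12).

For $\Delta=D$, put $K=D-J$ and $\varphi=f-a\dot w$. Since $a(a-D)=\varepsilon$ and $2\varphi+K\dot w=-W$, completing a square gives

$$\|f\|^2-\langle fJ\dot w\rangle=\varepsilon\|\dot w\|^2+\lambda\langle\varphi\dot w\rangle+a\mathcal E+\tfrac14\|W\|^2-\tfrac14\|K\dot w\|^2.$$

From $\|J\|\le m\le D$, we obtain

$$\|K\dot w\|^2\le2D\mathcal E-(D^2-m^2)\|\dot w\|^2\le2D\mathcal E-m(D-m)\|\dot w\|^2.$$

Substitution into (12) proves (13), because $\mathcal E\ge0$ and $a-D/2\ge1/2$.

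The symbol of $K$ has real part $\int h_1(s)\bigl(D-\sin(\omega s)/\omega\bigr)ds$. For $|\omega|D\le\pi/2$, this is at least $D-\sin(\omega D)/\omega$. For larger $|\omega|$, it is at least $D(1-2/\pi)$. As $D\ge1$, both bounds are at least $c\,\omega^2/(1+\omega^2)$. This proves $\mathcal E\ge c\|\ddot\psi\|^2$. ∎

**Lemma 6.** *For every $\varepsilon>0$ and $\Delta\le D$, the equilibrium is locally exponentially stable.*

*Proof.* We may take $\Delta=D$. Suppose that $\chi(i\omega)=0$. Then $\omega\ne0$, because $\chi(0)=1$. For $w=\cos\omega t$, averaged over a period, we have $f=a\dot w+\varepsilon\ddot w$. Both brackets in (13) vanish while $\mathcal E>0$, a contradiction.

Now join $h$ to the density $e^{-t}$ by a line segment. Every density on it has mass at least $1/2$ on $[0,D]$, so no zero of $\chi$ meets the imaginary axis. Zeros in the right half-plane stay bounded, since $|H|\le1$ there. At the endpoint, $(s+1)P(s)+1$ passes the Routh–Hurwitz test. ∎

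### 3.2 Proof of Theorem 2

Each of the three conditions implies $\Delta\le D$, so Lemma 6 applies. By [7, Theorem 1], every solution starting in the nonnegative orthant is bounded. Its omega-limit set is compact and supports an invariant probability measure.

It suffices to prove $\|\dot u\|=0$ for this measure. By (4), trajectories in the support then have $u=z=1$. The omega-limit set thus contains the equilibrium, and local stability forces convergence.

Solutions in the omega-limit set are bounded for all $t\in\mathbb R$. Hence $y=h*u$ and $u\ge1/\sup z>0$. Set

$$w=u-1,\qquad v=u-\varepsilon z,\qquad r=\dot u/u.$$

Since $z=1/u-r$,

$$f=1-y=\dot v=\varepsilon\dot r+(u+\varepsilon/u)\,r.\tag{14}$$

Integration by parts gives

$$\langle fw\rangle=-\varepsilon\langle r\dot u\rangle,\qquad \langle f\dot u\rangle=\|\dot u\|^2+\varepsilon\bigl\langle r^2(1-\dot u/2)\bigr\rangle.\tag{15}$$

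We will also use $\dot u\le1$ and $\dot v\le1$. In particular, (15) shows that $\|f\|=0$ implies $\|\dot u\|=0$.

**Case 1: $\Delta=D$ and $\varepsilon$ is small.** Assume $\varepsilon\le1$, so that $D\le3/2$ and $1\le\lambda\le5/2$. The letter $C$ denotes absolute constants. Put

$$\mathcal R^2=\mathcal V+\|W\|^2+\mathcal E.$$

*Uniform bounds.* On $[t-D,t]$ we have $u\ge v\ge v(t)-D$. Hence $\dot v\le1-(v-D)/2$, and boundedness on $\mathbb R$ gives $v\le2+D\le4$. The equation $\dot u=1-u(u-v)/\varepsilon$ then gives $u\le5$, so $y\le5$. Next,

$$\tfrac{d}{dt}(uz)=z(1-uz)+u(y-uz)/\varepsilon$$

gives $uz\le5$. Thus $|w|,|\dot w|\le4$. It follows that $|\psi|,|\dot\psi|\le4$ and $|\ddot\psi|\le8$.

*The fourth moment.* Lemma 5 gives $\|\ddot\psi\|\le C\mathcal R$. The identity $\langle\dot\psi^4\rangle=-3\langle\psi\dot\psi^2\ddot\psi\rangle$ gives $\|\dot\psi^2\|\le12\|\ddot\psi\|$. Since $\dot w=\dot\psi+\ddot\psi$, we obtain

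$$\|\ddot\psi\|+\|\dot\psi^2\|+\|\dot w^2\|\le C\mathcal R.\tag{16}$$

*Approximate antiperiodicity.* By (11), there is an $s$ with $\|w(\cdot-s)-w_2\|\le\mathcal R$. The symbol estimate

$$|e^{i\lambda\omega}-1-i\lambda\omega|\le C\omega^2/\sqrt{1+\omega^2}$$

gives $\|w(\cdot+\lambda)-w-\lambda\dot w\|\le C\|\ddot\psi\|$. Together with $\|W\|\le\mathcal R$, these bounds yield $\|w(\cdot+\lambda)+w(\cdot-s)\|\le C\mathcal R$.

Let a tilde denote delay by $s+\lambda$, and put $d=w+\tilde w$. The signal $\dot\psi+\dot{\tilde\psi}$ is obtained from $d$ by the symbol $i\omega/(1+i\omega)$. Hence $\|\dot d\|\le\|d\|+2\|\ddot\psi\|$, and

$$\|d\|+\|\dot d\|\le C\mathcal R.\tag{17}$$

*The cubic moments.* By stationarity,

$$2\langle\dot w^3\rangle=\bigl\langle\dot d\,(\dot w^2-\dot w\dot{\tilde w}+\dot{\tilde w}^2)\bigr\rangle.$$

Put $q=\dot{\tilde\psi}-\dot\psi$, so that $\dot{\tilde w}-\dot w=q+\dot q$. Stationarity and one integration by parts give

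$$
\begin{aligned}
2\langle w\dot w^2\rangle&=\langle d\dot w^2\rangle+\langle\tilde w\,\dot d\,(q+\dot q)\rangle\\
&=\langle d\dot w^2\rangle+\langle\tilde w\,\dot d\,\dot q\rangle-\langle d\,(\dot{\tilde w}q+\tilde w\dot q)\rangle.
\end{aligned}
$$

Applying Cauchy–Schwarz, (16) and (17) to each term, we conclude that

$$|\langle\dot w^3\rangle|+|\langle w\dot w^2\rangle|+\langle\dot w^4\rangle\le C\mathcal R^2.\tag{18}$$

*Conclusion.* By (15), the last two terms of (13) sum to $\varepsilon\langle\dot w^2\Psi\rangle$, where

$$\Psi=1-\frac1u+\lambda\Bigl(\frac{1-\dot w/2}{u^2}-1\Bigr).$$

Direct expansion and the bound $\lambda(1-\dot w/2)\ge1/2$ give

$$
\begin{aligned}
\Psi+(2\lambda-1)w+\frac\lambda2\dot w
&=\lambda w\dot w+w^2\Bigl[\lambda\Bigl(1-\frac{\dot w}2\Bigr)\frac{2u+1}{u^2}-\frac1u\Bigr]\\
&\ge\lambda w\dot w+\frac{w^2}{2u^2}\ \ge\ -\frac{\lambda^2u^2}{2}\dot w^2.
\end{aligned}
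$$

So (18) implies $\langle\dot w^2\Psi\rangle\ge-C\mathcal R^2$. Now (13) gives $\frac14\mathcal R^2\le C\varepsilon\mathcal R^2$. If $\varepsilon$ is below an absolute constant, then $\mathcal R=0$, and (16) gives $\|\dot u\|=0$.

**Case 2: $\Delta=1-\varepsilon/2>0$.** Suppose $\|f\|>0$. Put $U=\|\dot u\|/\|f\|$ and $Y=\|r\|/\|f\|$. By (15),

$$U^2+\tfrac\varepsilon2Y^2\le U,$$

so $U\le1$. Inequality (12) gives

$$1\le\varepsilon UY+mU+\tfrac14m(\Delta-m)U^2\le\tfrac\varepsilon2(U^2+Y^2)+\Delta U\le U+\Delta U(1-U).$$

Thus $(1-U)(1-\Delta U)\le0$, which forces $U=1$. Then $Y=0$, so $\|\dot u\|=0$, a contradiction.

**Case 3: $\Delta\le D/100$.** If $\varepsilon\le1$, Case 2 applies. Otherwise $D\le3\varepsilon/2$, and we may take $\Delta=\varepsilon/60$. We first prove $u<3$.

By (14) and $f\le1$, we always have $r\le1/(2\sqrt\varepsilon)$. We also have $r\le3/\varepsilon$ whenever $u\le3$. Indeed, by (14), the inequalities $r>3/\varepsilon$ and $u\le3$ would persist in backward time and force $u\to0$.

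Let $L=2e^{1/20}$. By the second bound on $r$, a rise of $u$ from $2$ to $L$ takes time at least $\Delta$. Hence $u(t)\ge L$ implies $u\ge2$ on $[t-\Delta,t]$, and therefore $f(t)\le0$.

While $u\ge L$, equation (14) makes the positive part of $r$ decay at rate at least $2/\sqrt\varepsilon$. During such an interval, $\log u$ increases by at most $1/4$. The interval cannot extend to $-\infty$, since $\dot v\le1-L<0$ would then contradict boundedness. Thus $u\le Le^{1/4}<3$.

Multiplying (14) by $r$ and averaging gives $\|r\|\le\|f\|\min\{1/(2\sqrt\varepsilon),\,3/\varepsilon\}$. Consequently,

$$\varepsilon\langle r\dot u\rangle\le\tfrac34\|f\|^2,\qquad \Delta\|\dot u\|\le\tfrac3{20}\|f\|.$$

Now (12) gives $\|f\|^2\le\bigl(\frac34+\frac3{20}+\frac1{16}(\frac3{20})^2\bigr)\|f\|^2$. The factor is less than $1$, so $\|f\|=0$. ∎

## 4. Numerical example

The twelve-dimensional plant simulated in [7] has $G\approx2.0684$ and $\Delta\approx0.6587$. Its controller has $\alpha_1=\alpha_3=1$ and $\alpha_2=\alpha_4=30$. Varying only $\alpha_3$ and evaluating (2) gives the following values.

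| $\alpha_3$ | $\tau_1-\tau_2/2$ | $\Delta_*$ | Conclusion for $\mathcal P_{1/2}(G,\Delta)$ |
|---|---|---|---|
| 0.70 | 0.667 | 0.694 | every plant gives global convergence |
| 0.75 | 0.619 | 0.648 | Theorem 1 applies |
| 1.00 | 0.449 | 0.492 | Theorem 1 applies |

The bound $z_1\le M_{z_1}\approx2.99$, computed in [7] for small $z_1(0)$, therefore also holds for plants with arbitrarily many chaotic attractors. Reducing $\alpha_3$ by 30% makes the equilibrium globally stable for the whole class.

## 5. Conclusions

Under fast sequestration, the two numbers that certify a bound on $z_1$ in [7] lead to an exact alternative. Either they also certify global convergence, or they are compatible with approximations of every smooth flow in the sense of (3). For other rate constants, we have located the boundary within a factor of $100$. We do not know whether the restriction $\tau_2/\tau_1\le\varepsilon_0$ in Theorem 2 is necessary, and we have not optimized $\varepsilon_0$.

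Our attractors have small amplitude, and the plants that produce them have many states and slow tails. The smallest plant dimension that permits chaos remains to be determined.

## Appendix A. Technical results

**Proposition 1.** *Some system of the form (6) carries $X$.*

*Proof.* Embed $M$ in $(0,\infty)^d$. Extend $X$ to a tubular neighborhood, and add a strong contraction along the normal fibers so that $M$ is normally attracting. Write the extended system as $\dot\rho_j=\rho_jF_j(\rho)$. By $C^1$ approximation and persistence, we may assume that the $F_j$ are polynomials.

Introduce a finite list of auxiliary variables. Each stands either for a copy $\rho_k$ of an earlier variable, or for a product $\rho_k\rho_l$ of two distinct earlier variables. Choose the list to contain every nonconstant monomial of the $F_j$, and rewrite each $F_j$ as an affine function of the auxiliary variables. Give these variables the equations

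$$\mu\dot\rho_j=\rho_j(\rho_k-\rho_j)\qquad\text{or}\qquad\mu\dot\rho_j=\rho_j(\rho_k\rho_l-\rho_j),$$

respectively. At the intended values, the fast Jacobian is triangular with negative diagonal. So the enlarged system carries $X$ for a small $\mu$, which we fix. Its field is a linear combination of

$$\rho_j\mathbf e_j,\qquad\rho_j^2\mathbf e_j,\qquad\rho_j\rho_k\mathbf e_j,\qquad\rho_j\rho_k\rho_l\mathbf e_j\qquad(j,k,l\text{ distinct}).$$

The first type is allowed in (6). So is the fourth, because

$$2\mathbf e_j=(\mathbf e_j+\mathbf e_k-\mathbf e_l)+(\mathbf e_j+\mathbf e_l-\mathbf e_k).$$

For the other two types, add variables $\rho_{N-1}=p$ and $\rho_N=q$ with

$$\mu'\dot p=p(1-2pq+q^2),\qquad\mu'\dot q=q(1-2pq+p^2).$$

These equations have the form (6). Their right-hand side vanishes at $(1,1)$, where its Jacobian is $-2I$.

Replace $\rho_j\rho_k\mathbf e_j$ by $\rho_j\rho_kq\,\mathbf e_j$, and replace $\rho_j^2\mathbf e_j$ by $\frac12\rho_j^2q\,(2\mathbf e_j-\mathbf e_N)$. The whole system now has the form (6). The replacements change $\mu'\dot q$ only by $O(\mu')$, so the reduced field at $p=q=1$ is the previous system. Taking $\mu'$ small completes the proof. ∎

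**Proposition 2.** *Let $\sigma_1,\dots,\sigma_L$ be distinct points of the imaginary axis. Let $a_0\in\mathbb C$, and let $a_1,d_1,\dots,d_L\in\mathbb C\setminus\{0\}$. There is a polynomial $F$ with $F(0)=0$ such that*

$$\Phi(\sigma)=a_1\sigma+a_0+F\bigl(1/(\sigma+1)\bigr)$$

*vanishes in $\operatorname{Re}\sigma\ge0$ exactly at the $\sigma_j$, and $\Phi'(\sigma_j)=d_j$.*

*Proof.* Put $q=1/(\sigma+1)$, so that $|q|\le1$ on the half-plane. We seek a polynomial $U$ for which

$$\Phi=q^{-1}U(q)\prod_j\bigl(1-(1+\sigma_j)q\bigr)$$

has the required properties. The expansion at infinity prescribes $U(0)=a_1$ and $U'(0)$. The derivative conditions prescribe nonzero values of $U$ at the distinct nonzero points $1/(1+\sigma_j)$. It suffices to meet these conditions with a polynomial that has no zeros in $|q|\le1$.

Hermite interpolation of logarithms gives a polynomial $V$ such that $e^V$ meets the conditions. Truncate the Taylor series of $e^V$ at high order, and restore the prescribed data by a Hermite correction of fixed degree. The resulting polynomials tend uniformly to $e^V$ on the disc, so eventually they have no zeros there. ∎

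**Proposition 3.** *Let two realizations with Hurwitz state matrices have the same transfer function. Then the attractors of their closed loops with (4) correspond, by topological conjugacies that preserve $u$ and $z$.*

*Proof.* It suffices to compare one realization with a minimal one. In the Kalman decomposition, the uncontrollable coordinates evolve autonomously and decay exponentially. They vanish on every compact invariant set.

Where they vanish, the system consists of the minimal closed loop followed by a stable linear filter, formed by the unobservable coordinates. On a compact invariant set, the filter state is an exponentially weighted integral over the past trajectory. It is therefore a continuous function of the minimal state. This gives a conjugacy between the compact invariant sets of the two systems.

Asymptotic stability passes to the minimal loop by restriction and projection. It passes back because a cascade of asymptotically stable systems is locally asymptotically stable. ∎
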